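# The Price of Dated Transforms: An Exact Regret–Variance Frontier for the Vine Copula VAR

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Tao (2026) compute the variance cost of fitting a vine to the dated transforms of expanding-window least-squares forecasts. We determine how far any other marginal forecasting rule can reduce that cost when the vine criterion is held fixed. The model is a stable VAR of fixed dimension with normal innovation margins and a smooth, correctly specified vine. Estimation error is cumulated over forecast origins. At almost every parameter, every sequence of marginal density forecasts obeys an explicit almost-sure trade-off between its log-score regret and the error of the vine estimate. Keeping only a fraction $\omega$ of a contrast's excess variance requires extra regret of at least a known multiple of $\{(1-\omega)^2/\omega\}\log T$. A feedback rule attains the bound for normal forecasts and comes arbitrarily close to the bound for arbitrary densities. For Gaussian vines the two bounds coincide, so a nonzero least-squares cost cannot be reduced without extra regret or removed with logarithmic regret. For joint density forecasts with normal margins and a depth-one vine, we find the optimal regret constant. With Gaussian pairs it exceeds Rissanen's constant by half the sum of the squared edge correlations, and least squares attains it.

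**Keywords:** Vine copulas, Prequential forecasting, Generated regressors, Regret lower bounds, Linear-quadratic control.

**JEL Classification:** C13, C32, C53.

## 1 Introduction

A forecaster who publishes marginal densities and estimates dependence from their probability integral transforms (PITs) uses each forecast twice. The forecast is scored against the outcome. It also fixes the input that this outcome contributes to every later copula estimate. The best forecast for the first purpose need not be the best for the second. We ask how much marginal accuracy must be given up to make the dependence estimate more precise.

Ng and Tao (2026) study this protocol in a VAR whose innovations follow a vine copula. They call the record of dated PITs the archive. With least-squares margins, the archive adds a positive semidefinite term to the limiting covariance that a terminal refit would deliver. Their calculation is exact for one marginal rule. It leaves open whether the term is due to least squares or to the protocol itself.

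We keep their model and vine criterion and allow every marginal rule. Forecasts may be nonlinear, randomized, or non-normal, and may use the history of all variables. For a scalar contrast, let $V$ be the efficiency bound and $V+N$ the variance obtained when efficient margins are issued. Let $G$ measure the sensitivity of the vine fit to the margins. Suppose twice the cumulative marginal regret exceeds its minimum by at most $\Delta\log T$. At almost every parameter, the variance averaged over horizons is then at least

$$
V+\bigl(\sqrt{N+G\Delta}-\sqrt{G\Delta}\,\bigr)^2 .
$$

The bound is sharp. It is reached, or approached in the case of arbitrary densities, by tilting efficient margins against the current gap between the archive estimate and an efficient estimate.

For Gaussian vines, the rule of Ng and Tao is the endpoint $\Delta=0$. Their cost is therefore unavoidable for every rule with minimal regret. The frontier has infinite slope at that endpoint, so a small concession buys a large reduction. In a bivariate VAR(1) with correlation $0.5$, two percent more regret halves the cost. No finite $\Delta$ removes it. When the joint density is scored, the conclusion changes. For depth-one vines and normal forecasts, no tilt improves the regret constant, which has a closed form.

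The closest results besides Ng and Tao concern particular estimation schemes. West (1996) and West and McCracken (1998) derive the effect of recursive, rolling, and fixed estimation on out-of-sample averages. Staněk (2021) optimizes the weights of a loss estimate for a given scheme. Joe (2005) and Hobæk Haff (2013) study the efficiency of stagewise copula estimation with common fitted margins. None gives a lower bound over marginal forecasting rules.

Lower bounds on prediction loss alone are due to Rissanen (1984), with almost-sure versions in Dawid (1984) and Ploberger and Phillips (2003). Grünwald and Kotłowski (2010) show that plug-in forecasts can exceed Rissanen's constant under misspecification. The excess found here arises in a correct model. Ding, Gibbs, and Tibshirani (2025) ask whether calibration must be traded against regret for arbitrary sequences. We obtain exact constants for a related stochastic problem and do not address their adversarial question.

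The proof borrows three ideas. Rissanen's volume argument shows that no observable adjustment can anticipate the error of an efficient estimator. Talagrand's (1996) one-dimensional transport calculation measures the regret of an arbitrary density. Completion of squares, as in linear-quadratic control (Kalman, 1960), gives the constant. The limit theory for our rule is of the kind developed for stochastic approximation (Fabian, 1968; Pelletier, 1998), and feedback from cumulated forecast errors is also used by Angelopoulos, Candès, and Tibshirani (2023). The contribution is the frontier itself, its validity over all rules, and its attainment.

Section 2 defines the model and the class of rules. Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Model and Forecasting Rules

### 2.1 A stationary VAR and a fixed vine

Let $x_t=(1,y_{t-1}^\top,\ldots,y_{t-p}^\top)^\top$ and

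$$
y_{it}=\mu_{it}+\sigma_iZ_{it},\qquad \mu_{it}=x_t^\top\beta_i,\qquad i\le n. \tag{2.1}
$$

**Assumption 1 (Stable VAR and fixed vine).** The dimensions $n,p$ are fixed, $\sigma_i>0$, and the companion matrix has spectral radius below one. The process is stationary, and its initial lags are observed. The vectors $Z_t$ are iid with $N(0,1)$ coordinates. Their copula is a simplified regular vine with positive density and fixed structure, depth, and pair families. Its parameter $\theta$ lies in the interior of a compact product set $\Theta\subset\mathbb R^q$, with one block per edge.

The full parameter $\psi=(\theta,\beta,\sigma)$ ranges over an open set $\Psi$ of dimension $d=q+n(np+2)$. Let $\ell_e(\theta,z)$ be the log density of pair $e$, evaluated at the conditional transforms generated from $\Phi(z_1),\ldots,\Phi(z_n)$. Put $\ell^*=\sum_e\ell_e$, and let $g$ stack the scores $\partial_{\theta_e}\ell_e$.

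**Assumption 2 (Identification and smoothness).** (i) For each interior $\theta$, with earlier blocks at their true values, $E\ell_e$ is uniquely maximized at the true $\theta_e$ and has a nonsingular Hessian there. (ii) On a neighborhood of $\Theta$, the derivatives of $\ell_e$ of total order at most three, and of order at most two in $z$, are continuous and bounded by a polynomial in $|z|$. Locally in $\theta$, the same holds for all derivatives of $\ell^*$ of order at most three.

These are Assumptions 1–4 of Ng and Tao together with their envelope for the full log density. They verify the conditions for Gaussian and positive Clayton pairs. Both assumptions are maintained throughout.

### 2.2 Marginal rules and the archive

A sequence is *observable* if its date-$t$ value is a measurable function of the data through $t-1$ and an independent randomizer. A *marginal rule* issues observable distribution functions $Q_{1t},\ldots,Q_{nt}$ with Lebesgue densities. The rule is *normal* if every $Q_{it}$ is a normal distribution function.

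The archive stores $\widehat Z_{it}=\Phi^{-1}\{Q_{it}(y_{it})\}$. Fix $\eta\in(0,1)$ and put $b_T=\lceil T^\eta\rceil$. The archive estimate $\widehat\theta_T$ maximizes $\sum_{b_T<t\le T}\ell_e(\cdot,\widehat Z_t)$ edge by edge, with earlier blocks held at their estimates. Ties are broken measurably, and a fixed value is used if the criterion is undefined.

We measure the two uses of the forecasts by

$$
R_T=\sum_{t\le T}r_t,\quad r_t=2\sum_i\mathrm{KL}\{N(\mu_{it},\sigma_i^2)\,\|\,Q_{it}\},\qquad
M_T=\sum_{t\le T}(\widehat\theta_t-\theta)(\widehat\theta_t-\theta)^\top. \tag{2.2}
$$

Thus $R_T/2$ is the cumulative conditional log-score regret. The matrix $M_T/\log T$ is a weighted average of $t(\widehat\theta_t-\theta)(\widehat\theta_t-\theta)^\top$ over horizons. It plays the role of the limiting covariance for rules that have no limit law.

### 2.3 Efficiency, noise, and sensitivity

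Write $\alpha_t=(\mu_t,\sigma)$ and $\vartheta_t=(\theta,\alpha_t)=H_t\psi$. The matrix $H_t$ is observable and affine in $x_t$. Let $f(\cdot;\vartheta_t)$ be the conditional density of $y_t$ and $\dot\ell_t$ its score in $\vartheta$. These scores are iid. Define

$$
I=E\dot\ell_t\dot\ell_t^\top,\qquad \mathcal I=EH_t^\top IH_t,\qquad \mathcal W=EH_t\mathcal I^{-1}H_t^\top,\qquad \iota_t=I^{-1}\dot\ell_t .
$$

With known margins, the vine fit has influence $k_t=k(Z_t)$, where $k=-J^{-1}g(\theta,\cdot)$ and $J=E\partial_\theta g$. Let $K$ be the expected derivative of $k\{(y_{it}-\mu_{it})/\sigma_i:i\le n\}$ with respect to $\alpha_t$. Let $\iota_t^{\rm ls}$ stack $\sigma_iZ_{it}$ and $\sigma_i(Z_{it}^2-1)/2$. Differentiating the zero-mean conditions, as the envelopes permit, gives

$$
Ek_t\dot\ell_t^\top=(\mathrm{Id},-K),\qquad E\iota_t^{\rm ls}\dot\ell_t^\top=(0,\mathrm{Id}). \tag{2.3}
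$$

Hence $I$ is nonsingular. So is $\mathcal I$, because $Ex_tx_t^\top\succ0$.

Let $F$ be the diagonal information matrix of the separate normal margins, with entries $\sigma_i^{-2}$ for means and $2\sigma_i^{-2}$ for scales. Set

$$
V=(I^{-1})_{\theta\theta},\qquad \nu_t=k_t-\iota_t^\theta,\qquad N=E\nu_t\nu_t^\top,\qquad R_0=\operatorname{tr}(F\mathcal W_{\alpha\alpha}). \tag{2.4}
$$

Here $V$ is the efficiency bound for $\theta$. The noise $\nu_t$ drives the archive estimate away from an efficient estimate. The constant $R_0$ will be the minimal marginal regret.

Sensitivity depends on which forecast shapes are allowed. Let $\phi$ be the standard normal density. Let $\mathcal S$ consist of sums of an affine function and a smooth compactly supported function, with inner product $\langle\chi,\tilde\chi\rangle=\int(\chi\tilde\chi+\chi'\tilde\chi')\phi$. Choose a complete orthonormal sequence $\chi_0=1,\ \chi_1=z/\sqrt2,\ \chi_2,\ldots$ in $\mathcal S$. Put

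$$
\Gamma_{ij}=E\{\partial_ik(Z_t)\chi_j(Z_{it})\},\qquad \Gamma_m=(\Gamma_{ij})_{i\le n,\,0\le j\le m},\qquad G_m=\Gamma_m\Gamma_m^\top .
$$

Then $G_1=KF^{-1}K^\top$ is the sensitivity to location and scale. The matrices $G_m$ increase to

$$
G_\infty=\sum_{i\le n}\sum_{j\ge0}\frac{E\{\partial_ik(Z_t)\mathsf h_j(Z_{it})\}\,E\{\partial_ik(Z_t)\mathsf h_j(Z_{it})\}^\top}{1+j}, \tag{2.5}
$$

where the $\mathsf h_j$ are the orthonormal Hermite polynomials (Section A.2). The matrices $V$, $N$, and $\Gamma_m$ depend only on $\theta$ and are continuously differentiable in it.

Finally, let $\bar\psi_t$ be one Newton step of the full conditional log likelihood, started at the least-squares margins and the vine estimate of Ng and Tao. A fixed point of $\Psi$ is used if the step is undefined or leaves $\Psi$. Write

$$
H_t\bar\psi_{t-1}=(\bar\theta_{t-1},\bar\alpha_t),\qquad \bar\alpha_t=(\bar\mu_t,\bar\sigma_t),\qquad v_t=\widehat\theta_{t-1}-\bar\theta_{t-1}.
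$$

We call $\bar\alpha_t$ the efficient margins and $v_t$ the gap. Both are observable.

## 3 The Regret–Variance Frontier

### 3.1 A lower bound for every marginal rule

**Theorem 3.1 (Lower bound).** Fix a marginal rule. Take $G=G_1$ if it is normal and $G=G_\infty$ otherwise. For Lebesgue-almost every $\psi\in\Psi$, almost surely on $\{R_T=O(\log T)\}$, the following holds for every $P\succeq0$. With $\Lambda=P+PGP$,

$$
\liminf_{T\to\infty}\frac{R_T+\operatorname{tr}(\Lambda M_T)}{\log T}\ \ge\ R_0+\operatorname{tr}(\Lambda V)+\operatorname{tr}(PN). \tag{3.1}
$$

The first two terms on the right are the separate information bounds for the margins and the copula. The third is the price of obtaining both from one forecast record. Every weight $\Lambda\succeq0$ is covered, since one may take $P=\Lambda^{1/2}u(\Lambda^{1/2}G\Lambda^{1/2})\Lambda^{1/2}$ with $u(x)=2/(1+\sqrt{1+4x})$. An exceptional set is necessary, because a rule can guess one value of $(\beta,\sigma)$ and have zero regret there.

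The mechanism is a control problem. The scaled gap $tv_t$ accumulates the noise $\nu_t$ and the errors of the issued margins. The forecaster can push it back by distorting the margins, at a quadratic cost in regret. The equation $P+PGP=\Lambda$ is the Riccati equation of this problem in logarithmic time.

For $c\in\mathbb R^q$, write $V_c=c^\top Vc$, and define $N_c$ and $G_c$ in the same way.

**Corollary 3.1 (Frontier for a contrast).** In the setting of Theorem 3.1, for every $c$ and $\Delta\ge0$, the condition $\limsup R_T/\log T\le R_0+\Delta$ implies

$$
\liminf_{T\to\infty}\frac{c^\top M_Tc}{\log T}\ \ge\ V_c+\bigl(\sqrt{N_c+G_c\Delta}-\sqrt{G_c\Delta}\,\bigr)^2. \tag{3.2}
$$

If $N_c,G_c>0$, reducing the excess variance to $\omega N_c$, with $0<\omega\le1$, therefore requires

$$
\Delta\ \ge\ \frac{N_c}{G_c}\,\frac{(1-\omega)^2}{4\omega}. \tag{3.3}
$$

When the regret condition holds almost surely, Fatou's lemma shows that the right side of (3.2) also bounds $\limsup_T T\,E\{c^\top(\widehat\theta_T-\theta)\}^2$ from below.

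### 3.2 A rule that attains the bound

Fix $m\ge1$ and a measurable gain function $P(\cdot)\succeq0$. Put $\kappa=(1-\eta)/10$. The *feedback rule* issues

$$
Q_{it}(y)=\Phi\Bigl\{z+\sum_{j=0}^m u_{ijt}\chi_j(z)\Bigr\},\quad z=\frac{y-\bar\mu_{it}}{\bar\sigma_{it}},\qquad
u_t=-\lambda_t\,\Gamma_m(\bar\theta_{t-1})^\top P(\bar\theta_{t-1})\,v_t. \tag{3.4}
$$

Here $\lambda_t$ is the largest number in $[0,1]$ for which $|u_t|\le\tau_mt^{-1/2+\kappa}$. The constant $\tau_m>0$ is small enough that $|\sum_ju_{ijt}\chi_j'|\le1/2$, so each $Q_{it}$ is a distribution function. The rule is normal when $m=1$, and it does not use the horizon.

**Theorem 3.2 (Attainment).** Let $\psi\in\Psi$ be any parameter such that $P(\cdot)$ is Lipschitz near $\theta$. Write $P=P(\theta)$, and let $C$ be the unique solution of

$$
C+G_mPC+CPG_m=N. \tag{3.5}
$$

Under the feedback rule, almost surely,

$$
\frac{R_T}{\log T}\to R_0+\operatorname{tr}(PG_mPC),\qquad \frac{M_T}{\log T}\to V+C. \tag{3.6}
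$$

Hence (3.1) holds with equality for $G=G_m$. Moreover, $\sqrt T(\widehat\theta_T-\bar\theta_T)$, $\sqrt T(\bar\psi_T-\psi)$, and $x_{T+1}$ converge jointly in law to independent limits. The first two limits are $N(0,C)$ and $N(0,\mathcal I^{-1})$, so $\sqrt T(\widehat\theta_T-\theta)\Rightarrow N(0,V+C)$.

For a contrast with $c^\top G_mc>0$, take $P=\gamma cc^\top/(c^\top G_mc)$ with $\gamma\ge0$. Then

$$
c^\top Cc=\frac{N_c}{1+2\gamma},\qquad \Delta=\frac{N_c}{c^\top G_mc}\,\frac{\gamma^2}{1+2\gamma}. \tag{3.7}
$$

This is (3.3) with equality and $\omega=1/(1+2\gamma)$. The choice $m=1$ traces the whole frontier for normal rules. Increasing $m$ approaches the frontier for arbitrary densities as closely as desired.

Theorem 3.2 also supplies the joint limit used in the delta-method argument of Ng and Tao for event probabilities. Suppose an event probability is computed from $\widehat\theta_T$ and the efficient margins. The archive then adds $d_\theta^\top Cd_\theta$ to its limiting variance, where $d_\theta$ is the copula gradient at the forecast state.

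### 3.3 Gaussian and Clayton vines

**Proposition 3.1 (Gaussian vines).** Suppose every pair in the retained trees is Gaussian with a free correlation.

(i) $G_\infty=G_1$.

(ii) The least-squares margins can serve as the efficient margins, so the rule of Ng and Tao is the case $m=1$, $P=0$. Furthermore $R_0=n(np+2)$, $V$ is their terminal-refit covariance, and $N$ is their additional archive term.

(iii) At depth one, $\operatorname{tr}(I_{\theta\theta}V)-q=\sum_e\rho_e^2$, where $\rho_e$ are the edge correlations. If $n=2$, then $V=(1-\rho^2)^2$, $N=\rho^2V/(1+\rho^2)$, and $G_1=N/(1+\rho^2)$.

Non-normal forecasts therefore cannot improve the Gaussian frontier. In the bivariate model with $\rho\ne0$, it reads $\Delta=(1+\rho^2)(1-\omega)^2/(4\omega)$. Table 1 evaluates this formula.

**Table 1.** The frontier in a bivariate Gaussian VAR(1) with $\rho=0.5$, where $R_0=8$.

| Fraction of archive cost kept | Gain $\gamma$ | Extra regret $\Delta$ | $\Delta/R_0$ |
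|---:|---:|---:|---:|
| 1.0 | 0 | 0 | 0% |
| 0.8 | 0.125 | 0.016 | 0.2% |
| 0.5 | 0.5 | 0.156 | 2.0% |
| 0.2 | 2 | 1.000 | 12.5% |
| 0.1 | 4.5 | 2.531 | 31.6% |

Under Clayton dependence the terminal refit can itself be inefficient. Its advantage over the archive then depends on the marginal rule.

**Proposition 3.2 (Reversal of the covariance ordering).** Consider the bivariate Clayton model at any $\theta>0$ for which the archive term of Ng and Tao is nonzero. For all large $\gamma$, the normal feedback rule in (3.7) gives the archive estimate a strictly smaller limiting variance than their terminal refit.

### 3.4 Joint density forecasts

A normal rule with parameters $\widehat\alpha_t$ defines a joint forecast, whose doubled regret is

$$
R_T^{\rm J}=2\sum_{t\le T}\mathrm{KL}\{f(\cdot;\vartheta_t)\,\|\,f(\cdot;\widehat\theta_{t-1},\widehat\alpha_t)\}.
$$

Without the archive protocol, Rissanen's optimal constant for $R_T^{\rm J}/\log T$ is $d$.

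**Theorem 3.3 (Joint regret).** Fix a normal rule. For almost every $\psi$, the following bounds hold almost surely on $\{R_T^{\rm J}=O(\log T)\}$.

(i) If $N\ne0$, then $\liminf R_T^{\rm J}/\log T>d$.

(ii) If the vine has depth one, then

$$
\liminf_{T\to\infty}\frac{R^{\rm J}_T}{\log T}\ \ge\ d+\operatorname{tr}(I_{\theta\theta}V)-q. \tag{3.8}
$$

Issuing the efficient margins attains (3.8), as an almost-sure limit, at every $\psi$.

At depth one, whatever a tilt gains through the copula estimate is at least offset by its effect on the rest of the joint score. For Gaussian pairs the optimal constant is $d+\sum_e\rho_e^2$. For this criterion, the procedure of Ng and Tao is optimal among all normal rules.

## 4 Conclusion

The cost of dated transforms is one point on a frontier that binds every marginal forecaster. Its position is determined by the noise $N$ and the sensitivity $G$, and linear feedback traces it out.

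The bounds concern the protocol in which the vine is fitted to issued PITs by the stated criterion. An analyst who may refit the margins or change the estimating equations is outside this class. The bounds average over horizons and do not restrict performance at one prespecified horizon. We have not determined the exact joint-regret constant for deeper vines or non-normal forecasts.

# Appendices

Write $\widetilde O(t^a)$ for a sequence that is almost surely $O(t^{a+\epsilon})$ for every $\epsilon>0$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\psi$ and on the sample path. The field $\mathcal F_t$ is generated by the randomizer and the innovations through $t$. Note that $0<\kappa<1/10$.

We use Burkholder's inequality, the martingale central limit theorem, and Chow's convergence theorem (Hall and Heyde, 1980). The last states that, for martingale differences $m_t$ and $1\le a\le2$, the series $\sum m_t$ converges almost surely where $\sum E(|m_t|^a\mid\mathcal F_{t-1})<\infty$. A nonnegative adapted series likewise converges where the series of its conditional means does.

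Summation by parts gives two further facts. First, a martingale with predictable variation $O(\log T)$ is $o(\log T)$. Second, if $a_t\ge0$ and $\sum_{t\le T}a_t=\widetilde O(T^b)$ with $b\ge0$, then $\sum t^{-b-\epsilon}a_t<\infty$.

## A Pathwise Expansions

### A.1 Averaging and linear recursions

**Lemma A.1 (Averaging).** (i) Let $\xi_t$ be a stationary martingale difference sequence with all moments, or a centered polynomial in $x_t$. Then $\max_{s<t}(t-s)^{-1/2}|\xi_{s+1}+\cdots+\xi_t|=\widetilde O(1)$.

(ii) Let $\xi_t$ be a centered scalar polynomial in $x_t$, and suppose

$$
Y_t=\widetilde O(t^{1/2}),\qquad \max_{t\le s\le t+3\sqrt t}|Y_s-Y_t|=\widetilde O(t^{1/4}). \tag{A.1}
$$

Then $\sum_{t\le T}\xi_tY_{t-1}/t=\widetilde O(T^{1/4})$ and $\sum_{t\le T}\xi_tY_{t-1}Y_{t-1}^\top/t^2=O(1)$.

*Proof.* For martingale differences, Burkholder's inequality bounds every $L^a$ norm of the sum by a multiple of $(t-s)^{1/2}$. A centered polynomial in $x_t$ is the sum of its martingale projections on past innovations. Their norms decay geometrically by stability, so the same bound holds. Markov's inequality with large $a$ and the Borel–Cantelli lemma prove (i).

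For (ii), use the blocks $j^2\le t<(j+1)^2$. Freeze the coefficient of $\xi_t$ at the start of each block and apply (i). Including the error from freezing, block $j$ contributes $\widetilde O(j^{-1/2})$ to the first sum and $\widetilde O(j^{-3/2})$ to the second. ∎

**Lemma A.2 (Linear recursions).** Let the matrix $A$ have nonnegative real eigenvalues.

(i) Suppose $U_t=(\mathrm{Id}-\lambda_tA/t)U_{t-1}+w_t$ with $\lambda_t\in[0,1]$, and $\sum_{s\le t}w_s=\widetilde O(t^b)$ with $b>1/4$. Then $U_t=\widetilde O(t^b)$.

(ii) Let $\xi_t$ be stationary ergodic martingale differences with all moments and covariance $\Omega$. Put $Y_0=0$ and $Y_t=(\mathrm{Id}-A/t)Y_{t-1}+\xi_t$. Let $\Xi$ solve $\Xi+A\Xi+\Xi A^\top=\Omega$. Then (A.1) holds, and

$$
\frac1{\log T}\sum_{t\le T}\frac{Y_{t-1}Y_{t-1}^\top}{t^2}\to\Xi\quad\text{almost surely}.
$$

Also $Y_T/\sqrt T\Rightarrow N(0,\Xi)$, asymptotically independently of $x_{T+1}$.

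*Proof.* Rescaling a triangularizing basis gives an inner product in which $(x,Ax)\ge-(x,x)/4$. A product of the factors $\mathrm{Id}-\lambda_lA/l$ over $s<l\le t$ therefore has norm $O\{(t/s)^{1/4}\}$. The sequence $U_t-\sum_{s\le t}w_s$ obeys the same recursion with forcing $\widetilde O(t^{b-1})$. This proves (i).

For (ii), the product bound and Burkholder's inequality give $\|Y_t\|_{L^a}=O(t^{1/2})$ for every $a$. The identity $Y_t=\sum_{s\le t}\xi_s-A\sum_{s\le t}Y_{s-1}/s$ then gives (A.1) and $\|\max_{t\le T}|Y_t|\|_{L^4}=O(T^{1/2})$. Borel–Cantelli along $T=2^j$ yields $|Y_T|^2=o(T\log T)$.

The map $\mathcal T(X)=X+AX+XA^\top$ is invertible, and

$$
\frac{Y_tY_t^\top}{t}-\frac{Y_{t-1}Y_{t-1}^\top}{t-1}
=-\frac{\mathcal T(Y_{t-1}Y_{t-1}^\top)}{t^2}+\frac{Y_{t-1}\xi_t^\top+\xi_tY_{t-1}^\top}{t}+\frac{\xi_t\xi_t^\top}{t}+\widetilde O(t^{-3/2}).
$$

Sum over $t\le T$. The left side and the martingale term are $o(\log T)$. The ergodic theorem gives $\sum\xi_t\xi_t^\top/t=\Omega\log T+o(\log T)$. This proves the almost-sure limit.

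The weight of $\xi_{\lfloor sT\rfloor}$ in $Y_T$ tends to $s^A$ and is $O(s^{-1/4})$. The martingale central limit theorem applies, with covariance $\int_0^1s^A\Omega s^{A^\top}ds=\Xi$. Independence follows by the separation argument of Ng and Tao. Deleting the last $\lceil\log T\rceil$ dates changes $Y_T$ by $o_p(\sqrt T)$, while the innovations at those dates determine $x_{T+1}$ up to $o_p(1)$. ∎

### A.2 Regret of an arbitrary density

Define the forecast distortion and the operator

$$
\delta_{it}(z)=\Phi^{-1}\{Q_{it}(\mu_{it}+\sigma_iz)\}-z,\qquad \mathcal L\chi=\chi+z\chi'-\chi''.
$$

Integration by parts gives $\langle\tilde\chi,\chi\rangle=\int\tilde\chi\,\mathcal L\chi\,\phi$. Also $\mathcal L\mathsf h_j=(1+j)\mathsf h_j$. Put $\bar k_i(z)=E\{\partial_ik(Z_t)\mid Z_{it}=z\}$. Then $\Gamma_{ij}=\langle\mathcal L^{-1}\bar k_i,\chi_j\rangle$. Parseval's identity gives

$$
\lim_mG_m=\sum_i\langle\mathcal L^{-1}\bar k_i,\mathcal L^{-1}\bar k_i^\top\rangle,
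$$

which is (2.5).

**Lemma A.3 (Regret and distortion).** If $r_t<\infty$, then

$$
r_t=\sum_i\int\bigl[\delta_{it}^2+2\{\delta_{it}'-\log(1+\delta_{it}')\}\bigr]\phi\ \ge\ \sum_i\int\delta_{it}^2\phi. \tag{A.2}
$$

For any $\tilde\chi_i\in\mathcal S$ with $\sup|\tilde\chi_i'|\le1/2$,

$$
r_t\ \ge\ \sum_i\Bigl\{2\int\delta_{it}\,\mathcal L\tilde\chi_i\,\phi-\langle\tilde\chi_i,\tilde\chi_i\rangle-2\sup|\tilde\chi_i'|^3\Bigr\}. \tag{A.3}
$$

*Proof.* The identity is the calculation of Talagrand (1996). Fix $i$ and put $S(z)=z+\delta_{it}(z)$. Finite divergence makes $S$ increasing and locally absolutely continuous. The entropy inequality gives $\int S^2\phi/4\le\mathrm{KL}+\frac12\log2<\infty$. A change of variables yields $2\,\mathrm{KL}=\int(S^2-z^2-2\log S')\phi$. Monotonicity and Tonelli's theorem give $\int zS\phi=\int S'\phi$, and (A.2) follows.

For (A.3), use $\delta^2\ge2\delta\tilde\chi-\tilde\chi^2$ and

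$$
x-\log(1+x)\ge lx+l+\log(1-l)\ge lx-l^2/2-|l|^3\qquad(x>-1,\ |l|\le1/2).
$$

Take $x=\delta'$ and $l=\tilde\chi'$, and integrate by parts. ∎

### A.3 The archive and the efficient estimate

Define the predictable drift $\zeta_t=\sum_i\int\bar k_i\delta_{it}\phi$. By (A.2), $|\zeta_t|\lesssim r_t^{1/2}$. Write $\widehat\delta_t=\widehat Z_t-Z_t$.

**Lemma A.4 (Archive expansion).** Almost surely on the event that $R_T=\widetilde O(T^{2\kappa})$ and $\widehat\delta_t=\widetilde O(1)$,

$$
\widehat\theta_T-\theta=\frac1T\sum_{t\le T}(k_t+\zeta_t)+\widetilde O(T^{-1/2-\kappa}). \tag{A.4}
$$

Both conditions hold almost surely on $\{R_T=O(\log T)\}$.

*Proof.* By (A.2), $E(|\widehat\delta_t|^2\mid\mathcal F_{t-1})\le r_t$. Hence $R_T=\widetilde O(T^b)$ implies $\sum_{t\le T}|\widehat\delta_t|^2=\widetilde O(T^b)$. The case $b=0$ proves the last assertion. The case $b=2\kappa$ gives $\sum_{t\le T}|\widehat\delta_t|=\widetilde O(T^{1/2+\kappa})$. Since $Z_t$ and $\widehat\delta_t$ are $\widetilde O(1)$, every polynomial envelope on the segment from $Z_t$ to $\widehat Z_t$ is $\widetilde O(1)$.

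Replacing $\widehat Z_t$ by $Z_t$ thus changes each averaged edge criterion, score, and Jacobian by $\widetilde O(T^{-1/2+\kappa})$, uniformly on $\Theta$. The uniform strong law and Assumption 2(i) give $\widehat\theta_T\to\theta$ by induction over the edges. The score equations then hold eventually.

Their mean-value expansion has a Jacobian tending to $J$, so $\widehat\theta_T-\theta=\widetilde O(T^{-1/2+\kappa})$. The Jacobian error is then of the same order, and

$$
\widehat\theta_T-\theta=\frac1{T-b_T}\sum_{b_T<t\le T}k(\widehat Z_t)+\widetilde O(T^{-1+2\kappa}).
$$

Taylor's formula gives $k(\widehat Z_t)=k_t+\zeta_t+m_t+\widetilde O(1)|\widehat\delta_t|^2$, where $m_t=\partial_zk(Z_t)\widehat\delta_t-\zeta_t$. Set $m_t=0$ when $r_t=\infty$. These are martingale differences, and Hölder's inequality gives $E(|m_t|^{3/2}\mid\mathcal F_{t-1})\lesssim r_t^{3/4}$. Now

$$
t^{-3/5}r_t^{3/4}\le t^{-2/5}r_t+t^{-6/5}
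$$

is summable. Chow's theorem and Kronecker's lemma give $\sum_{t\le T}m_t=o(T^{2/5})$.

Finally, $\sum_{t\le T}(k_t+\zeta_t)=\widetilde O(T^{1/2+\kappa})$ and $b_T/T=O(T^{-10\kappa})$. Restoring the first $b_T$ dates and replacing $T-b_T$ by $T$ therefore costs $\widetilde O(T^{-1/2-4\kappa})$. Every remainder is $\widetilde O(T^{-1/2-\kappa})$ because $\kappa<1/10$. ∎

Put

$$
S_t=\sum_{s\le t}H_s^\top\dot\ell_s,\qquad e_t=\bar\alpha_t-\alpha_t,\qquad h_t=H_t(\bar\psi_{t-1}-\psi)=(\bar\theta_{t-1}-\theta,e_t).
$$

**Lemma A.5 (Efficient estimate).** For every $\psi$, almost surely,

$$
\bar\psi_t-\psi=\frac{\mathcal I^{-1}S_t}{t}+\widetilde O(t^{-1}),\qquad
\bar\theta_t-\theta=\frac1t\sum_{s\le t}\iota_s^\theta+\widetilde O(t^{-1}),\qquad
\frac1{\log T}\sum_{t\le T}h_th_t^\top\to\mathcal W. \tag{A.5}
$$

Moreover, $\mathcal W_{\theta\theta}=V$ and $\operatorname{tr}(I\mathcal W)=d$.

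*Proof.* By Lemma A.1(i), the least-squares coefficients and scales have error $\widetilde O(t^{-1/2})$. Their forecasts have $r_t=\widetilde O(t^{-1})$, so Lemma A.4 gives the same rate for the initial vine estimate. Within that distance of $\psi$, the average log-likelihood Hessian is $-\mathcal I+\widetilde O(t^{-1/2})$, by Lemma A.1(i) and the third-derivative envelope. One Newton step gives the first expansion.

Let $\bar H=EH_t$. Placing the means in the intercepts defines a constant matrix $\Pi$ with $H_t\Pi=\mathrm{Id}$. Then $\mathcal I\Pi=\bar H^\top I$, so $\bar H\mathcal I^{-1}H_t^\top=I^{-1}$. The $\theta$ rows of $H_t$ are constant. This gives the second expansion and $\mathcal W_{\theta\theta}=V$.

In $\sum h_th_t^\top$, Lemma A.1(ii) allows products of entries of $H_t$ to be replaced by their means. Lemma A.2(ii), with $A=0$ and $Y_t=S_t$, gives the limit. Finally, $\operatorname{tr}(I\mathcal W)=\operatorname{tr}(\mathcal I^{-1}\mathcal I)=d$. ∎

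The remaining proofs use only (A.5) and the fact that $H_t\bar\psi_{t-1}$ is an observable, admissible parameter of $f$.

## B Proofs of the Lower Bounds

### B.1 Orthogonality and the gap identity

The first lemma says that an observable sequence cannot be correlated with the efficient error. It is the only source of the exceptional parameter set.

**Lemma B.1 (Orthogonality).** Let $w_t$ be an observable scalar sequence. For almost every $\psi$, almost surely on $\{\sum_{t\le T}w_t^2=O(\log T)\}$,

$$
\sum_{t\le T}w_th_t=o(\log T).
$$

*Proof.* On this event, dates with $|w_t|>t^{-2/5}$ contribute at most $\sum w_t^2\,\widetilde O(t^{-1/10})<\infty$. We may therefore set $w_t$ to zero on those dates.

Fix a rational $\lambda$ and a coordinate vector $\mathbf u$. Forecast $y_t$ by $f(\cdot;H_t\bar\psi_{t-1}+\lambda w_t\mathbf u)$, omitting the perturbation if it is inadmissible. Let $L_T$ be the log likelihood ratio of the true transitions to these forecasts.

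We first apply Rissanen's volume argument. Give the initial lags a standard normal law, and call the resulting model $P_\psi^\circ$. Let $\widetilde P$ be the law with the same initial distribution and the forecast transitions. It does not depend on $\psi$. For $\epsilon>0$, consider

$$
\mathcal A_T=\bigl\{L_T\le(d/2-\epsilon)\log T,\ \ |\bar\psi_T-\psi|\le T^{-1/2+\epsilon/(2d)}\bigr\}.
$$

A change of measure and Fubini's theorem give

$$
\int_\Psi P_\psi^\circ(\mathcal A_T)\,d\psi\le T^{d/2-\epsilon}\,\widetilde E\,\mathrm{Leb}\bigl\{\psi:|\bar\psi_T-\psi|\le T^{-1/2+\epsilon/(2d)}\bigr\}=O(T^{-\epsilon/2}).
$$

This is summable along $T=2^j$. For almost every $\psi$, only finitely many of these events occur, $P_\psi^\circ$-almost surely. The stationary initial lags have a density, so the same holds under the true law. By (A.5), the second condition in $\mathcal A_T$ holds eventually. Hence $\liminf L_T/\log T\ge d/2$ along powers of two.

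Next expand $L_T$ in $\tilde h_t=h_t+\lambda w_t\mathbf u=O(t^{-2/5})$. The cubic remainders are $\widetilde O(t^{-6/5})$. The score term and the centered Hessian term are martingales with predictable variation $O(\log T)$. Therefore

$$
2L_T=\sum_{t\le T}\tilde h_t^\top I\tilde h_t+o(\log T)
=d\log T+2\lambda\sum_{t\le T}w_t\mathbf u^\top Ih_t+\lambda^2\mathbf u^\top I\mathbf u\sum_{t\le T}w_t^2+o(\log T).
$$

Compare this with the lower bound, and let $\lambda\to0$ through rationals of each sign. It follows that $\sum w_t\mathbf u^\top Ih_t=o(\log T)$ along powers of two. Since $I$ is invertible, the claim holds along that sequence.

By (A.5), the sum of $|h_t|^2$ between consecutive powers of two is $o(\log T)$. The Cauchy–Schwarz inequality fills the gaps. ∎

Define $D_T=\sum_{t\le T}(\nu_t+\zeta_t)$. Whenever Lemma A.4 applies, it combines with (A.5) to give

$$
v_t=D_{t-1}/t+\widetilde O(t^{-1/2-\kappa}). \tag{B.1}
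$$

**Lemma B.2 (Gap identity).** For every $\psi$, almost surely on $\{R_T=O(\log T)\}$, we have $v_t=\widetilde O(t^{-1/2})$ and $\sum_{t\le T}|v_t|^2=O(\log T)$. For every symmetric $P$,

$$
\sum_{t\le T}\bigl(v_t^\top Pv_t-2v_t^\top P\zeta_t\bigr)=\operatorname{tr}(PN)\log T-\frac{D_T^\top PD_T}{T}+o(\log T). \tag{B.2}
$$

Furthermore, suppose $X_T$ is nonnegative and nondecreasing, and $X_T\ge a\log T-D_T^\top PD_T/T-o(\log T)$. Then $\liminf X_T/\log T\ge a$.

*Proof.* We have $\sum_{t\le T}|\zeta_t|^2=O(\log T)$, so $D_t=\widetilde O(t^{1/2})$. Hardy's inequality gives

$$
\sum_{t\le T}\Bigl|\frac1t\sum_{s\le t}\zeta_s\Bigr|^2\le4\sum_{t\le T}|\zeta_t|^2 .
$$

Together with Lemma A.2(ii) for $\nu_t$, this yields

$$
\sum_{t\le T}|D_t|^2/t^2=O(\log T). \tag{B.3}
$$

The claims about $v_t$ follow from (B.1). Next,

$$
\frac{D_t^\top PD_t}{t}-\frac{D_{t-1}^\top PD_{t-1}}{t-1}
=-\frac{D_{t-1}^\top PD_{t-1}}{t(t-1)}+\frac{2D_{t-1}^\top P(\nu_t+\zeta_t)}{t}+\frac{(\nu_t+\zeta_t)^\top P(\nu_t+\zeta_t)}{t}.
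$$

The $\nu_t$ are iid and centered. By (B.3), the martingale $\sum D_{t-1}^\top P\nu_t/t$ is $o(\log T)$. In the last term, $\sum\nu_t^\top P\nu_t/t=\operatorname{tr}(PN)\log T+o(\log T)$. The parts involving $\zeta_t$ are $O(\sqrt{\log T})$ by Cauchy–Schwarz. Summing and substituting (B.1) proves (B.2).

For the last assertion, fix $\epsilon\in(0,1)$. By (B.3), some $T'\in[T^{1-\epsilon},T]$ has $|D_{T'}|^2/T'=O(1/\epsilon)$. Hence $X_T\ge X_{T'}\ge\{a(1-\epsilon)-o(1)\}\log T$ when $a\ge0$. Let $\epsilon\downarrow0$. ∎

### B.2 Proof of Theorem 3.1

Work on $\{R_T=O(\log T)\}$. Let $a_{it}(z)=-(e_{\mu,it}+e_{\sigma,it}z)/\sigma_i$ be the first-order distortion of the efficient margins. Define $e_t^*\in\mathbb R^{2n}$ by $e_{it}^*=-\sigma_i\int\delta_{it}(z)(1,z)\phi(z)\,dz$. Direct calculation gives

$$
\sum_i\langle a_{it},a_{it}\rangle=e_t^\top Fe_t,\qquad \sum_i\int\delta_{it}\,\mathcal La_{it}\,\phi=e_t^{*\top}Fe_t .
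$$

**The efficient error cannot be anticipated.** Define the observable counterpart of $e^*_t-e_t$ by

$$
w_{it}=-\bar\sigma_{it}\int\bigl[\Phi^{-1}\{Q_{it}(\bar\mu_{it}+\bar\sigma_{it}z)\}-z\bigr](1,z)\,\phi(z)\,dz,
$$

with value zero if the integral diverges. The bracket equals $\delta_{it}\{z-a_{it}(z)\}-a_{it}(z)$.

Change variables to $s=z-a_{it}(z)$ in the first part. The weight multiplying $\delta_{it}(s)\phi(s)$ equals $(1,s)$ when $e_t=0$. For small $e_t$, its derivative with respect to $e_t$ is bounded by a multiple of $(1+|s|^3)e^{s^2/8}$, which lies in $L^2(\phi)$. Cauchy–Schwarz and (A.2) give, for all large $t$,

$$
|w_t-(e_t^*-e_t)|\lesssim|e_t|\,(r_t^{1/2}+|e_t|).
$$

Thus $\sum_{t\le T}|w_t|^2=O(\log T)$. Since $e_t=\widetilde O(t^{-1/2})$, the series $\sum|e_t|^2(r_t^{1/2}+|e_t|)$ converges. Lemma B.1 and (A.5) now give

$$
\sum_{t\le T}\bigl(2e_t^{*\top}Fe_t-e_t^\top Fe_t\bigr)=R_0\log T+o(\log T). \tag{B.4}
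$$

Applied to the coordinates of $v_t$, the same lemma gives

$$
\sum_{t\le T}v_th_t^\top=o(\log T),\qquad M_T=V\log T+\sum_{t\le T}v_tv_t^\top+o(\log T). \tag{B.5}
$$

The exceptional sets are now fixed, and they do not depend on $P$.

**Choice of test functions.** Fix $\epsilon\in(0,1)$. We choose $\pi_i\in\mathcal S^q$ such that, with constants independent of $\epsilon$,

$$
\Bigl|\sum_i\int\delta_{it}\,\mathcal L\pi_i\,\phi-\zeta_t\Bigr|\lesssim\epsilon\,r_t^{1/2},\qquad
\Bigl|\sum_i\langle\pi_i,\pi_i^\top\rangle-G\Bigr|\lesssim\epsilon. \tag{B.6}
$$

For a normal rule, take $\pi_i=\Gamma_{i0}\chi_0+\Gamma_{i1}\chi_1$. Then $\mathcal L\pi_i$ is the $L^2(\phi)$ projection of $\bar k_i$ on affine functions. Since $\delta_{it}$ is affine, both errors vanish.

For a general rule, choose $\pi_i$ with $\|\mathcal L\pi_i-\bar k_i\|_{L^2(\phi)}\le\epsilon$. This is possible because $\mathcal L$ maps the polynomials onto themselves, and polynomials can be smoothly cut off at a large radius. Since $\mathcal L^{-1}$ is a contraction from $L^2(\phi)$ to the norm of $\langle\cdot,\cdot\rangle$, (B.6) follows.

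**Completion of squares.** Apply (A.3) to $\tilde\chi_i=a_{it}-\pi_i^\top Pv_t$. Its derivative is uniformly $\widetilde O(t^{-1/2})$, so the cubic terms are summable. The cross term $\sum_i\langle a_{it},\pi_i^\top Pv_t\rangle$ is a fixed bilinear form in $(e_t,v_t)$. Its sum is $o(\log T)$ by (B.5). Using (B.4) and (B.6),

$$
R_T\ge R_0\log T-2\sum_{t\le T}v_t^\top P\zeta_t-\sum_{t\le T}v_t^\top PGPv_t-\{O(\epsilon)+o(1)\}\log T .
$$

Substitute (B.2), and then the second part of (B.5). This gives

$$
R_T+\operatorname{tr}(\Lambda M_T)\ge\{R_0+\operatorname{tr}(\Lambda V)+\operatorname{tr}(PN)-O(\epsilon)-o(1)\}\log T-\frac{D_T^\top PD_T}{T}.
$$

The left side is nondecreasing. Lemma B.2 removes the last term, and letting $\epsilon\downarrow0$ proves (3.1). ∎

### B.3 Proof of Corollary 3.1

Take $P=acc^\top$ with $a>0$, so that $\Lambda=a(1+aG_c)cc^\top$. Theorem 3.1 gives

$$
\liminf\frac{c^\top M_Tc}{\log T}\ge V_c+\frac{aN_c-\Delta}{a(1+aG_c)}.
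$$

If $N_c,G_c,\Delta>0$, choose $a=\gamma/G_c$, where $\gamma>0$ solves $\gamma^2/(1+2\gamma)=G_c\Delta/N_c$. The last term is then $N_c/(1+2\gamma)$, which equals the square in (3.2). If $\Delta=0$, let $a\downarrow0$. If $N_cG_c=0$, let $a\to\infty$. Solving (3.2) for $\Delta$ gives (3.3). ∎

### B.4 Proof of Theorem 3.3

A joint divergence is at least each marginal divergence. Hence $R_T\le nR_T^{\rm J}=O(\log T)$, and Lemma B.2 applies. Define the observable sequences

$$
u_t=(\widehat\alpha_t-\bar\alpha_t)\,\mathbf 1\{|\widehat\alpha_t-\bar\alpha_t|\le t^{-2/5}\},\qquad w_t=(v_t,u_t).
$$

Where the indicator equals one, Taylor expansion shows that the increment of $R^{\rm J}_T$ is $(h_t+w_t)^\top I(h_t+w_t)+O(t^{-6/5})$. It also gives $\zeta_t=K(e_t+u_t)+O(t^{-4/5})$.

At late dates where the indicator is zero, $|\widehat\alpha_t-\alpha_t|\ge t^{-2/5}/2$, so $r_t\gtrsim t^{-4/5}$. The increment of $R^{\rm J}_T$ then exceeds the same quadratic form, which is $\widetilde O(t^{-1})$. Also $|\zeta_t-K(e_t+u_t)|\lesssim r_t^{1/2}\lesssim t^{2/5}r_t$.

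It follows that $\sum_{t\le T}|w_t|^2=O(\log T)$ and that $\sum|v_t|\,|\zeta_t-K(e_t+u_t)|$ converges. Lemma B.1 and (A.5) give

$$
R_T^{\rm J}\ge d\log T+\sum_{t\le T}w_t^\top Iw_t-o(\log T),\qquad
\sum_{t\le T}v_t^\top P\zeta_t=\sum_{t\le T}v_t^\top PKu_t+o(\log T).
$$

Suppose $P\succeq0$ satisfies

$$
(v,u)^\top I(v,u)\ge v^\top Pv-2v^\top PKu\quad\text{for all }v,u. \tag{B.7}
$$

Then Lemma B.2 gives $\liminf R_T^{\rm J}/\log T\ge d+\operatorname{tr}(PN)$. A small positive multiple of the identity satisfies (B.7), which proves (i).

At depth one, $g=\partial_\theta\ell^*$. By (2.3), $k_t=I_{\theta\theta}^{-1}\dot\ell_t^\theta$ and $K=-I_{\theta\theta}^{-1}I_{\theta\alpha}$. Hence $N=V-I_{\theta\theta}^{-1}$. The matrix $P=I_{\theta\theta}$ satisfies (B.7) with slack $u^\top I_{\alpha\alpha}u$, which proves (3.8).

The efficient margins are the feedback rule with $m=1$ and zero gain. Their joint forecast error is $h_t+(v_t,0)$. By (C.2) below, with $C=N$, their regret constant is $d+\operatorname{tr}(I_{\theta\theta}N)$. This is the right side of (3.8). ∎

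## C Attainment and the Two Families

### C.1 Proof of Theorem 3.2

Both $e_t$ and $u_t$ are $O(t^{-1/2+\kappa})$. The distortion of (3.4) therefore satisfies

$$
\delta_{it}=a_{it}+\sum_{j\le m}u_{ijt}\chi_j+O(t^{-1+2\kappa})(1+|z|).
$$

The same expansion holds for first derivatives, and $\sup|\delta_{it}'|=O(t^{-1/2+\kappa})$. By (A.2) and the definition of $\zeta_t$,

$$
r_t=e_t^\top Fe_t+|u_t|^2+2\sum_{i,j}u_{ijt}\langle a_{it},\chi_j\rangle+O(t^{-3/2+3\kappa}),\qquad
\zeta_t=Ke_t+\Gamma_mu_t+O(t^{-1+2\kappa}). \tag{C.1}
$$

In particular $R_T=O(T^{2\kappa})$ and $\widehat\delta_t=\widetilde O(1)$. Thus (B.1) holds, and $v_t=\widetilde O(t^{-1/2+\kappa})$.

Put $A=G_mP$. As a product of positive semidefinite matrices, it has nonnegative eigenvalues. The gain $\Gamma_m^\top P$ is estimated with error $\widetilde O(t^{-1/2})$, so

$$
D_t=(\mathrm{Id}-\lambda_tA/t)D_{t-1}+\nu_t+Ke_t+\widetilde O(t^{-1/2-\kappa}).
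$$

The forcing has partial sums $\widetilde O(t^{1/2})$. Lemma A.2(i) gives $v_t=\widetilde O(t^{-1/2})$. Consequently $\lambda_t=1$ eventually, and $u_t=-\Gamma_m^\top Pv_t+\widetilde O(t^{-1})$.

Let $\bar H_\alpha$ be the marginal rows of $\bar H$. By (A.5) and Lemma A.1(ii), $e_t$ differs from $\bar H_\alpha\mathcal I^{-1}S_{t-1}/t$ by terms with partial sums $\widetilde O(t^{1/4})$. Lemma A.2(i) then gives $(D_t,S_t)=Y_t+\widetilde O(t^{1/2-\kappa})$, where

$$
Y_t=\Bigl(\mathrm{Id}-\frac{\mathbf A}{t}\Bigr)Y_{t-1}+\begin{pmatrix}\nu_t\\H_t^\top\dot\ell_t\end{pmatrix},\qquad
\mathbf A=\begin{pmatrix}A&-K\bar H_\alpha\mathcal I^{-1}\\0&0\end{pmatrix}.
$$

By (2.3), $E\nu_t\dot\ell_t^\top=(0,-K)$. The noise covariance is therefore

$$
\Omega=\begin{pmatrix}N&-K\bar H_\alpha\\-\bar H_\alpha^\top K^\top&\mathcal I\end{pmatrix}.
$$

Substitution shows that $\Xi=\operatorname{diag}(C,\mathcal I)$ solves $\Xi+\mathbf A\Xi+\Xi\mathbf A^\top=\Omega$. Lemma A.2(ii) gives the joint limit in law. Together with Lemma A.1(ii), it also gives

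$$
\frac1{\log T}\sum_{t\le T}\begin{pmatrix}h_t\\v_t\end{pmatrix}\begin{pmatrix}h_t\\v_t\end{pmatrix}^{\!\top}\to\begin{pmatrix}\mathcal W&0\\0&C\end{pmatrix}\quad\text{almost surely}. \tag{C.2}
$$

Equations (C.1) and (C.2) prove (3.6). Multiplying (3.5) by $P$ and taking traces gives $\operatorname{tr}(PG_mPC)+\operatorname{tr}(\Lambda C)=\operatorname{tr}(PN)$. This is equality in (3.1). For the contrast gain, $c^\top A=\gamma c^\top$, and (3.7) follows. ∎

### C.2 Proof of Proposition 3.1

The conditional normal scores of a Gaussian vine are linear in $z$. Each $g_e$ is therefore a centered quadratic form in the variables of edge $e$. Hence $\bar k_i$ is linear, and (2.5) proves (i).

The joint log density involves $z_iz_j$, for $i\ne j$, only when $i$ and $j$ belong to a common retained edge. In a regular vine, every such pair is the conditioned pair of that edge or of an earlier one (Bedford and Cooke, 2002). There are thus $q$ such pairs. The $q+n$ scores for $(\theta,\sigma)$ are linearly independent, so they span all centered quadratic forms on these pairs and the diagonal. The mean scores span the linear forms.

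It follows that $(k_t+K\iota_t^{\rm ls},\iota_t^{\rm ls})$ lies in the span of $\dot\ell_t$. By (2.3), its covariance with $\dot\ell_t$ is the identity, so it equals $\iota_t$. Its first block is the terminal-refit influence of Ng and Tao. Moreover $\nu_t=-K\iota_t^{\rm ls}$, whose covariance is their archive term.

The mean scores are orthogonal to the other scores. The efficient influence for $\beta_i$ is therefore $(Ex_tx_t^\top)^{-1}x_t\sigma_iZ_{it}$, which is the least-squares influence. The normal equations and Lemma A.1(i) show that the least-squares coefficients and scales satisfy the first expansion in (A.5). Each mean contributes $np+1$ to $R_0$, and each scale contributes one. This proves (ii).

At depth one, $\ell^*$ is additive in the edge parameters. Thus $I_{\theta\theta}$ is diagonal, with entries $(1+\rho_e^2)/(1-\rho_e^2)^2$. The refit has the influence of the sample correlations, so $V_{ee}=(1-\rho_e^2)^2$. This gives the trace formula, and $N=V-I_{\theta\theta}^{-1}$ gives the bivariate value of $N$.

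For $n=2$, symmetry makes the mean entries of $K$ zero and its scale entries $a/\sigma_i$ for a common $a$. Hence $G_1=a^2$ and $N=a^2\operatorname{Var}\{(Z_1^2+Z_2^2)/2\}=a^2(1+\rho^2)$. ∎

### C.3 Proof of Proposition 3.2

A nonzero archive term means $K\ne0$, so $G_1>0$. By (3.7), the feedback rule has variance tending to $V$ as $\gamma\to\infty$. It remains to show that the refit variance exceeds $V$.

The refit influence is $k_t+K\iota_t^{\rm ls}$. By (2.3), its difference from $\iota_t^\theta$ is orthogonal to $\dot\ell_t$. Since $k_t$ is a multiple of the $\theta$ score, the two variances agree only if $K\iota_t^{\rm ls}$ lies in the span of $\dot\ell_t$.

Suppose it does. The mean and scale scores are multiples of $z_i-\partial_i\ell^*$ and $z_i^2-1-z_i\partial_i\ell^*$. For the corresponding coefficients $a,b_i,c_i$, the function

$$
a\,\partial_\theta\ell^*-\sum_{i=1}^2(b_i+c_iz_i)\,\partial_i\ell^*
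$$

is then a sum of a polynomial in $z_1$ and a polynomial in $z_2$.

The Clayton density is smooth up to the boundary $u_2=1$, where it equals $(1+\theta)u_1^\theta$. As $z_2\to\infty$, the displayed function therefore tends to

$$
\frac a{1+\theta}+a\log\Phi(z_1)-\theta(b_1+c_1z_1)\frac{\phi(z_1)}{\Phi(z_1)}.
$$

By symmetry it also has a finite limit as $z_1\to\infty$. Both polynomials are thus constant, and so is the last display.

Let $z_1\to\infty$ and use $\log\Phi(z)\sim-\phi(z)/z$. This gives $c_1=b_1=a=0$ in turn. Symmetry gives $b_2=c_2=0$. Hence $K\iota_t^{\rm ls}=0$, which contradicts $K\ne0$. ∎
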